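# Moment Bounds on the Maximum of Random Square Losses: Approximability $\log^2 n$ for Bernoulli Support and $2$ for Nonnegative Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given means, variances and lower bounds on covariances, the largest expected maximum of quadratics is the value of a completely positive program, which in practice is replaced by a semidefinite relaxation. We determine how much is lost when the quadratics are square losses. For $n$ Bernoulli variables, the doubly nonnegative bound can be too large by a factor of order $n$. With triangle inequalities added, the worst ratio is $\Theta(\log^2 n)$ for equal means. For unequal means we find its sharp dependence on the distance of the data from infeasibility. No polynomial time method improves the exponents unless NP has quasi-polynomial time algorithms. For nonnegative variables, the doubly nonnegative bound is within a factor of two, and every smaller constant is NP-hard to achieve.

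## 1 Introduction

We consider the function $f(\tilde\xi)=\max_{k\in[K]}q_k(\tilde\xi)$ of an $n$-dimensional random vector $\tilde\xi$, where $q_k(\xi)=\xi^TA_k\xi+b_k^T\xi+c_k$. The quantity of interest is the sharp moment bound

$$V=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f(\tilde\xi)].\tag{P}$$

Here $\mathcal P$ is the set of distributions on a support $\Xi$ with prescribed means and variances, and with covariances above prescribed levels.

Unluturk, Padmanabhan and Natarajan [21] formulate (P) as a semidefinite program for $\Xi=\mathbb R^n$, and as a completely positive program for $\Xi=\{0,1\}^n$ and $\Xi=\mathbb R^n_+$. They test the doubly nonnegative (DNN) relaxation numerically and raise the question of its quality for structured quadratics. We answer this question for *square losses*, that is, when

$$Q_k=\begin{pmatrix}c_k&b_k^T/2\\ b_k/2&A_k\end{pmatrix}\succeq0\qquad\forall k\in[K].$$

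Equivalently, each $q_k$ is the squared norm of an affine function. We also determine what any efficient method can achieve.

**Motivation.** In distributionally robust regression, the residuals are affine in a decision $x$, and one minimizes $V(x)$. The relaxations below are convex in $x$. If a relaxation always lies between $V$ and $\alpha V$, then its minimizer is within a factor $\alpha$ of the best decision. Such a guarantee requires turning a semidefinite solution into a distribution that meets every moment constraint exactly.

Our contributions are as follows.

1. For Bernoulli support, the DNN bound can be $\Omega(n)$ times $V$ (Lemma 3.1). With triangle inequalities, the ratio is $O(\delta^{-1}\log^2n)$ for every $K$ (Theorem 4.1). The margin $\delta\in(0,1]$ is defined in Section 3.1. It equals $1$ whenever the means are equal, whatever the covariance bounds.
2. The order $\delta^{-1}\log^2 n$ is attained for all $\delta\ge n^{-1/400}$. This remains so after adding every valid inequality in at most $n^{1/80}$ variables (Theorem 5.1).
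3. Unless NP has quasi-polynomial time algorithms, no polynomial time algorithm lowers the exponent of $\log n$ or of $1/\delta$ (Theorem 5.2). The exponent $2$ is also the threshold for sparsest cut with a positive semidefinite demand matrix (Corollary 5.1).
4. For nonnegative support, the DNN bound is at most $2V$ (Theorem 4.2), and it is NP-hard to approximate $V$ within $2-\varepsilon$ (Theorem 5.3).

Section 2 reviews earlier work and Section 3 defines the relaxations. Section 4 proves the guarantees, and Section 5 proves that they are tight. Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The trace inner product is $A\bullet B$. The semidefinite and entrywise orders are $\succeq$ and $\ge$. The vector $\mathbf e_a$ is a standard basis vector, $\mathbf 1_S$ is the indicator vector of $S$, and $a(S)=\sum_{x\in S}a_x$. We write $x_+$ for the entrywise positive part, $\mathbb I(\cdot)$ for an indicator, and $\operatorname{avg}$ for a uniform average. An unmarked norm is Euclidean. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

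## 2 Literature Review

### 2.1 Moment Bounds and Conic Programs

Completely positive formulations of moment bounds go back to [16], which builds on [5]. Lower bounds on cross moments were introduced in [15], where (P) is solved in polynomial time when the off-diagonal entries of every $A_k$ are nonnegative. Box support is studied in [6]. General matrices are treated in [21], where the exact Bernoulli problem is shown to be NP-hard. We know of no earlier approximation ratio or inapproximability result for (P) with square losses on either of our two supports.

### 2.2 Rounding and Hardness of Approximation

Hyperplane rounding [11] preserves every positive semidefinite form up to a factor $2/\pi$ [17]. However, it weakens strong correlations, so it violates covariance lower bounds. The metric embeddings used for sparsest cut respect such bounds, but their guarantee covers only sums of terms $(\xi_i-\xi_j)^2$. For those objectives the semidefinite gap is $\Theta(\sqrt{\log n})$ [7, 14], and NP-hardness of every constant factor was announced in [18]. We need both properties at once.

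Our rounding combines hyperplanes with the tree embeddings of [10] and an inner product inequality used in [8]. The closest earlier algorithm is in [3, Section 2.4.1]. It splits a vector into scales to maximize $x^TAx/\|x\|^2$ over $\{-1,0,1\}^n$ within $O(\log^2 n)$ for $A\succeq0$. That problem has no pairwise constraints, and no matching lower bound is given there. On the orthant, a constant DNN gap for nonnegative principal component analysis appears in [2].

Our reductions follow the design of [4, 13], where a gadget distinguishes basis vectors from vectors without large coordinates. Those papers start from smooth label cover. To keep the instances small enough for a tight polylogarithmic bound, we instead take tensor powers of a signed matrix and analyse them by the method of Dinur and Steurer [9]. The estimate for our gadget was suggested by the weak quadratic variation of random series [20].

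## 3 Conic Programming Relaxations

The ambiguity set is

$$\mathcal P=\left\{\mathbb P\text{ on }\Xi:\ \mathbb E[\tilde\xi]=\mu,\ \ \operatorname{diag}\mathbb E[\tilde\xi\tilde\xi^T]=\operatorname{diag}\Sigma,\ \ \mathbb E[\tilde\xi\tilde\xi^T]\ge\Sigma\right\},$$

and we assume that it is nonempty. Let $k^*(\xi)$ be the first index attaining $f(\xi)$. As in [21], the matrix

$$M_k=\begin{pmatrix}\lambda_k&m_k^T\\ m_k&X_k\end{pmatrix}$$

stands for the second moment of $(1,\tilde\xi)\,\mathbb I(k^*(\tilde\xi)=k)$. Every cone $\mathcal F$ containing all such moment matrices gives an upper bound on $V$:

$$\begin{aligned}\max\ &\sum_kQ_k\bullet M_k\\ \text{s.t. }&\sum_k\lambda_k=1,\quad\sum_km_k=\mu,\quad\sum_k\operatorname{diag}X_k=\operatorname{diag}\Sigma,\\ &\sum_kX_k\ge\Sigma,\qquad M_k\in\mathcal F\quad\forall k\in[K].\end{aligned}\tag{R}$$

For our cones, (R) is a semidefinite program of polynomial size with a compact feasible set. As usual, we regard such programs as solvable in polynomial time to any prescribed accuracy.

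### 3.1 Support $\Xi=\{0,1\}^n$

Let $\Omega=[n]\cup\{\bot,\top\}$, where $\bot$ and $\top$ index the constants $0$ and $1$. Write $M_k\succeq0$ as the Gram matrix of $v_\top,v_1,\dots,v_n$, and put $v_\bot=0$. Then $d_k(x,y)=\|v_x-v_y\|^2$ is linear in $M_k$ and stands for $\mathbb P(\tilde\xi_x\ne\tilde\xi_y,\ k^*=k)$. Let $U_\triangle$ be the value of (R) with $\mathcal F$ defined by

$$M_k\succeq0,\qquad\operatorname{diag}X_k=m_k,\qquad d_k(x,y)\le d_k(x,z)+d_k(z,y)\quad\forall x,y,z\in\Omega .$$

The triples that contain $\bot$ or $\top$ give the inequalities

$$\max\{0,\ m_k(i)+m_k(j)-\lambda_k\}\le X_k(i,j)\le\min\{m_k(i),m_k(j)\}.$$

Keeping only those triples yields the DNN relaxation of [21]. Indeed, constraints (C4)–(C6) there force the Gram vector of $1-\tilde\xi_i$ to be $v_\top-v_i$. Entrywise nonnegativity then becomes the displayed inequalities, and (C7) gives $\operatorname{diag}X_k=m_k$.

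The constraint $\mathbb E[\tilde\xi_i\tilde\xi_j]\ge\Sigma_{ij}$ is equivalent to

$$\mathbb P(\tilde\xi_i\ne\tilde\xi_j)\le u_{ij}:=\mu_i+\mu_j-2\Sigma_{ij}.$$

We call $u_{ij}$ the *budget* of the pair. The pair is *constrained* if $\Sigma_{ij}>0$, since otherwise the inequality always holds. In our examples, unspecified off-diagonal entries of $\Sigma$ are zero.

The smallest possible disagreement probability is $|\mu_i-\mu_j|$. It is attained for all pairs at once by the comonotone vector $\tilde\xi_i=\mathbb I(\Theta\le\mu_i)$, with $\Theta$ uniform on $(0,1)$. We say that the data have *margin* $\delta\in(0,1]$ if

$$|\mu_i-\mu_j|\le(1-\delta)u_{ij}\quad\text{for every constrained pair}.$$

Feasible data with equal means have margin $1$. Arbitrary feasible data acquire margin $\delta<1$ when the budgets are divided by $1-\delta$.

We first show that the remaining triangle inequalities are needed.

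**Lemma 3.1.** *For every $n\ge3$ there is a single square loss, with all means $1/2$, whose DNN bound is at least $4(n-1)V/\pi^2$.*

*Proof.* Take $f=(\xi_1-\xi_n)^2$, $\theta=\pi/(n-1)$ and $u_{i,i+1}=\sin^2(\theta/2)$. The union bound gives $V\le(n-1)\theta^2/4$. The vectors $v_\top=(1,0,0)$ and $v_i=\frac12(1,\cos i\theta,\sin i\theta)$ are DNN feasible and have objective value $1$. ∎

### 3.2 Support $\Xi=\mathbb R^n_+$

Here we use the DNN relaxation unchanged. Let $U_+$ be the value of (R) with $\mathcal F=\{M:M\succeq0,\ M\ge0\}$.

## 4 Approximation Proofs

### 4.1 Guarantee for $\Xi=\{0,1\}^n$

We use the following theorem of Fakcharoenphol, Rao and Talwar [10]. For every metric $d$ on $\nu\ge2$ points, there is a random ultrametric $\rho\ge d$ with $\mathbb E\rho(x,y)\le C\log\nu\cdot d(x,y)$ for all $x,y$. The statement extends to pseudometrics by identifying points at distance zero.

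**Proposition 4.1.** *Let $(v_x)_{x\in\Omega}$ be $\nu\ge2$ vectors with $v_\bot=0$. Suppose that $d(x,y)=\|v_x-v_y\|^2$ satisfies the triangle inequality and is at most $1$. Then there is a random set $S\subseteq\Omega\setminus\{\bot\}$ such that*

*(i) $\mathbb P(S\text{ separates }x\text{ and }y)\le C\log\nu\cdot d(x,y)$ for all $x,y$;*

*(ii) $\big\|\sum_xa_xv_x\big\|^2\le C\log\nu\cdot\mathbb E[a(S)^2]$ for all $a\in\mathbb R^\Omega$.*

*Proof.* Draw $\rho$. Let $\Pi_0=\{\Omega\}$, and for $j\ge1$ let $\Pi_j$ consist of the classes of the relation $\rho(x,y)\le2^{-j}$. These partitions are nested, and the clusters of $\Pi_j$ have $d$-diameter at most $2^{-j}$.

Order $\Omega$ with $\bot$ first, and call the first element of a cluster its center. A cluster $F\in\Pi_j$, $j\ge1$, is *new* if its center $x$ differs from the center $y$ of its parent. In that case put $j(F)=j$ and $w_F=v_x-v_y$, so that $\|w_F\|^2\le2^{1-j}$. No new cluster contains $\bot$, and each point is the center of at most one new cluster. Hence there are fewer than $\nu$ new clusters. All sums over $F$ below range over them.

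Telescoping gives $v_x=\sum_{F\ni x}w_F$. Therefore

$$\sum_xa_xv_x=\sum_jW_j,\qquad W_j=\sum_{j(F)=j}a(F)w_F .$$

By the triangle inequality,

$$2|\langle v_x-v_y,\,v_z-v_t\rangle|=|d(x,t)-d(x,z)+d(y,z)-d(y,t)|\le2d(z,t).$$

Let $\ell=\lceil2\log_2\nu\rceil$. If $F,F'$ have levels $j,j'$ with $|j-j'|>\ell$, it follows that

$$|\langle w_F,w_{F'}\rangle|\le2^{1-\max(j,j')}\le(2/\nu)\,2^{-(j+j')/2}.$$

Expand $\|\sum_jW_j\|^2$. Use the last bound and Cauchy–Schwarz for levels more than $\ell$ apart, and $2\langle W_j,W_{j'}\rangle\le\|W_j\|^2+\|W_{j'}\|^2$ for the others. This gives

$$\Big\|\sum_jW_j\Big\|^2\le(2\ell+1)\sum_j\|W_j\|^2+\sum_F2^{1-j(F)}a(F)^2 .$$

Extend each $w_F$ by one coordinate, used by no other cluster, to a vector $\hat w_F$ with $\|\hat w_F\|^2=2^{2-j(F)}$. The square of the added coordinate is at least $2^{1-j(F)}$. With $\hat W_j=\sum_{j(F)=j}a(F)\hat w_F$, we obtain

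$$\Big\|\sum_xa_xv_x\Big\|^2\le(2\ell+1)\sum_j\|\hat W_j\|^2.\tag{1}$$

Now choose $j\ge1$ with probability $2^{-j}$, and draw a standard Gaussian vector $g$. Let $S$ be the union of the new clusters of level $j$ with $\langle g,\hat w_F\rangle>0$.

The set $S$ can separate $x$ and $y$ only if $2^{-j}<\rho(x,y)$. Given $\rho$, this has probability at most $2\rho(x,y)$, which proves (i).

Given $\rho$ and $j$, use $\mathbb E[g\,\mathbb I(\langle g,w\rangle>0)]=w/(\sqrt{2\pi}\,\|w\|)$ and Bessel's inequality:

$$\mathbb E_g[a(S)^2]\ge\big\|\mathbb E_g[a(S)g]\big\|^2=\frac{2^j}{8\pi}\|\hat W_j\|^2 .$$

Averaging over $j$ and applying (1) proves (ii). ∎

**Theorem 4.1.** *Let $\Xi=\{0,1\}^n$, let the $q_k$ be square losses, and let the data have margin $\delta$. Then*

$$V\le U_\triangle\le C\,\frac{\log^2n}{\delta}\,V .$$

*Proof.* Only the second inequality needs proof. Take an optimal solution of (R). If $\lambda_k=0$, then $M_k=0$. Fix $k$ with $\lambda_k>0$ and put $d=d_k/\lambda_k$. Since $d(x,\bot)+d(x,\top)=1$ for every $x$, adding the triangle inequalities through $\bot$ and $\top$ gives $d\le1$. Apply Proposition 4.1 to the Gram vectors of $M_k/\lambda_k$ to obtain $S$.

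The set $S$ need not contain $\top$. To correct this, draw an independent uniform $\Theta\in(0,1)$ and put $I=\{x:d(x,\bot)\ge\Theta\}$. This set separates $x$ and $y$ with probability at most $d(x,y)$. If $\top\in S$, let $S'=S$. Otherwise let $S'$ be $I\cup S$ or $I\setminus S$ with equal probability. Then $S'$ contains $\top$ and not $\bot$, and it separates two points only if $S$ or $I$ does.

Regard indicator vectors as indexed by $(\top,1,\dots,n)$. We have $\mathbf 1_S=\mathbf 1_{I\cup S}-\mathbf 1_{I\setminus S}$, and $Q_k$ is a sum of matrices $aa^T$. Hence

$$\mathbb E[\mathbf 1_{S'}^TQ_k\mathbf 1_{S'}]\ge\tfrac14\,\mathbb E[\mathbf 1_S^TQ_k\mathbf 1_S]\ge\frac{Q_k\bullet M_k}{C\lambda_k\log n}.$$

Choose $k$ with probability $\lambda_k$, and let $\tilde\eta$ be the indicator vector of $S'\cap[n]$. Then $\mathbb Ef(\tilde\eta)\ge U_\triangle/(C\log n)$. Moreover, $S'$ separates $x$ and $y$ with probability at most $\Delta\sum_kd_k(x,y)$, where $1\le\Delta\le C\log n$. Writing $p=\mathbb E\tilde\eta$, we get

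$$\mathbb P(\tilde\eta_i\ne\tilde\eta_j)\le\Delta u_{ij},\qquad p_i\le\Delta\mu_i,\qquad1-p_i\le\Delta(1-\mu_i).\tag{2}$$

It remains to meet the moment constraints. Put $\theta=\delta/(2\Delta)$ and $r=(\mu-\theta p)/(1-\theta)$. By (2), $r\in[0,1]^n$. Let $\tilde\xi$ equal $\tilde\eta$ with probability $\theta$, and otherwise let it be comonotone with mean $r$. Then $\mathbb E\tilde\xi=\mu$. For a constrained pair,

$$\mathbb P(\tilde\xi_i\ne\tilde\xi_j)\le\theta\Delta u_{ij}+|\mu_i-\mu_j|+\theta|p_i-p_j|\le(2\theta\Delta+1-\delta)u_{ij}=u_{ij}.$$

So the law of $\tilde\xi$ lies in $\mathcal P$. Since $f\ge0$, we conclude that $V\ge\theta\,\mathbb Ef(\tilde\eta)$. ∎

**Note.** Convexity alone is not enough here. Let $q$ count the cut edges of a graph, let all means be $1/2$, and let $f=\max\{0,q-\tau\}$. Deciding whether $V>0$ is then the maximum cut problem.

### 4.2 Guarantee for $\Xi=\mathbb R^n_+$

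**Theorem 4.2.** *Let $\Xi=\mathbb R^n_+$ and $A_k\succeq0$ for all $k$. Then $U_+-f(\mu)\le2\,(V-f(\mu))$. In particular, $V\le U_+\le2V$ for square losses.*

*Proof.* Take an optimal solution of (R). Let $\tilde x$ equal $m_k/\lambda_k$ with probability $\lambda_k$. Put $C_k=X_k-m_km_k^T/\lambda_k\succeq0$, with $C_k=X_k$ if $\lambda_k=0$. Then

$$U_+\le\mathbb Ef(\tilde x)+\sum_kA_k\bullet C_k.$$

For $g\sim N(0,C_k)$, the symmetry $g\mapsto-g$ gives

$$C_k^+:=2\,\mathbb E[g_+g_+^T]=\tfrac12C_k+\tfrac12\,\mathbb E\big[|g|\,|g|^T\big].$$

Hence $\operatorname{diag}C_k^+=\operatorname{diag}C_k$, $C_k^+\ge C_k$ and $C_k^+\succeq C_k/2$. Put $\sigma_i^2=\Sigma_{ii}-\mu_i^2$. The matrix $\hat C=\operatorname{Cov}(\tilde x)+\sum_kC_k^+$ has diagonal $(\sigma_i^2)$ and satisfies $\hat C\ge\Sigma-\mu\mu^T$.

Let $\tilde y=\sqrt{2K}\,g_+$, where $k$ is uniform and $g\sim N(0,C_k)$. As in [16, 21], we send a small mass to infinity. Let $\tilde\zeta=\tilde x$ with probability $1-\varepsilon$, and $\tilde\zeta=\mu+\tilde y/\sqrt\varepsilon$ otherwise. As $\varepsilon\to0$, the mean of $\tilde\zeta$ tends to $\mu$ and its covariance tends to $\hat C$. Using Jensen's inequality $\mathbb Ef(\tilde x)\ge f(\mu)$,

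$$\liminf_{\varepsilon\to0}\mathbb Ef(\tilde\zeta)\ge\mathbb Ef(\tilde x)+\tfrac12\sum_kA_k\bullet C_k\ge\tfrac12\big(U_++f(\mu)\big).\tag{3}$$

We now make the distribution exactly feasible. If $\sigma_i=0$, then $\tilde\zeta_i=\mu_i$. If $\sigma_i>0$, then $\mu_i>0$ because $\mathcal P\neq\emptyset$. Fix $\gamma\in(0,1)$. Let $\tilde w$ be an independent two-point variable with mean $0$ and variance $1$, such that $\sigma_i\tilde w\ge-\gamma\mu_i/2$ for all $i$. Define

$$\tilde\xi_i=\mu_i+(1-\gamma)(\tilde\zeta_i-\mathbb E\tilde\zeta_i)+\tilde w\sqrt{\sigma_i^2-(1-\gamma)^2\operatorname{Var}\tilde\zeta_i}\,.$$

For small $\varepsilon$, this vector is well defined and nonnegative, and it has the prescribed means and variances. Its covariances tend to

$$(1-\gamma)^2\hat C_{ij}+\big(1-(1-\gamma)^2\big)\sigma_i\sigma_j .$$

This limit exceeds $\hat C_{ij}$ unless $\hat C_{ij}=\sigma_i\sigma_j$. In that case $\sigma_j(\tilde x_i-\mu_i)=\sigma_i(\tilde x_j-\mu_j)$ and $\sigma_j\tilde y_i=\sigma_i\tilde y_j$ almost surely, so $\operatorname{Cov}(\tilde\xi_i,\tilde\xi_j)=\sigma_i\sigma_j$ exactly. Thus the law of $\tilde\xi$ is in $\mathcal P$ for small $\varepsilon$.

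Finally, $\mathbb E\|\tilde\xi-\tilde\zeta\|^2\to0$ when $\varepsilon\to0$ and then $\gamma\to0$. The second moments stay bounded and $f$ is a maximum of finitely many quadratics, so $\mathbb E|f(\tilde\xi)-f(\tilde\zeta)|\to0$. The theorem follows from (3). ∎

## 5 Tightness Proofs

The polar of an intersection of two balls is the convex hull of their polars. We use this fact in the following form.

**(★)** If $\beta^Tw\le h$ whenever $\|\beta\|\le1$ and $\|\beta\|_\infty\le1/B$, then $w=w'+w''$ with $\|w'\|\le h$ and $\|w''\|_1\le Bh$.

### 5.1 A Gadget on Paths

Fix integers $L,R\ge1$, a number $\delta\in(0,1]$, and a power of two $N\ge2^{L+2}/\delta^2$. Let $Z$ be a multiset in $\{0,\dots,N-1\}^R$ whose coordinates are uniform and four-wise independent. Evaluating all polynomials of degree at most three over a field of characteristic two gives such a multiset with $|Z|\le(2\max\{R,N\})^4$.

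For each $z\in Z$, the gadget has a path of Bernoulli variables $\xi_z=(\xi_{z,0},\dots,\xi_{z,N-1})$. With indices modulo $N$, define linear maps $T$ and $w$ by

$$(Tx)(\tau)=\sum_{r\in\{1,2,4,\dots,2^{L-1}\}}\frac1r\sum_{l=1}^r\big(x_{\tau+l}-x_{\tau+l-r}\big),\qquad w(\xi)_a=\operatorname*{avg}_{z\in Z}\,(T\xi_z)(z_a),\quad a\in[R].$$

Thus $T$ tests for a jump after position $\tau$ on $L$ scales. Let $J_z$ be the number of $s\le N-2$ with $\xi_{z,s}\ne\xi_{z,s+1}$, and put

$$J(\xi)=\operatorname*{avg}_zJ_z,\qquad Y(\xi)=\operatorname*{avg}_z\,(J_z-1)_+ .$$

For $a\in[R]$, let $\xi^a$ be the vector with $\xi^a_{z,s}=\mathbb I(s>z_a)$. The *reference distribution* picks $\xi^a$ with $a$ uniform, and complements it with probability $\delta/2$. The *reference data* are its means, together with its disagreement probabilities as budgets for consecutive pairs on the paths. For $\delta=1$ all the means are $1/2$.

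**Proposition 5.1.**

*(i) There is $\Lambda\ge L/2$ such that $w(\xi^a)=-w(\mathbf 1-\xi^a)=\Lambda\mathbf e_a$ for all $a$.*

*(ii) For every binary $\xi$ we have $w(\xi)=w'+w''$ with $\|w'\|\le h$ and $\|w''\|_1\le\sqrt N\,h$, where*

$$h^2\le400\min\{J(\xi),\ \delta+Y(\xi)\}.$$

*(iii) The reference data have margin $\delta$. If the means and the budgets of consecutive pairs are within $\gamma\ge0$ of the reference data, then $\mathbb E\,Y\le\delta+(N+1)\gamma$ for every feasible distribution.*

*Proof.* (i) The map $T$ annihilates constants, and the entries of $Tx$ sum to zero. By pairwise independence, $w(\xi^a)_b=0$ for $b\ne a$. In $w(\xi^a)_a$, the term of scale $r$ lies in $[-1,1]$ and equals $1$ when $r-1\le z_a\le N-1-r$. This event has probability at least $3/4$, because $r\le N/8$. So each scale contributes at least $1/2$.

(ii) Let $\|\beta\|\le1$ and $\|\beta\|_\infty\le N^{-1/2}$. Fix a scale $r$, put $p=r/N$, and define

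$$\partial(z,s)=\xi_{z,s}-\xi_{z,s-r},\qquad F(z,s)=\sum_a\beta_a\big(\mathbb I(s-z_a\in\{1,\dots,r\})-p\big).$$

Since $\sum_s\partial(z,s)=0$, the contribution of this scale to $\beta^Tw(\xi)$ is $p^{-1}\operatorname{avg}_{z,s}\partial(z,s)F(z,s)$. Four-wise independence gives

$$\operatorname{avg}F^4\le3p^2+p\|\beta\|_4^4\le3p^2+p/N\le4p^2 .$$

Let $b$ be the average number of jumps when each path is closed into a cycle. Then $b\le\min\{2J,\,2+Y\}$. The function $\partial$ takes values in $\{0,\pm1\}$, and it is nonzero on a fraction at most $\min\{1,pb\}$ of the pairs $(z,s)$. Hölder's inequality now yields

$$\beta^Tw(\xi)\le\sqrt2\,\varphi(b),\qquad\varphi(b)=\sum_pp^{-1/2}\min\{1,pb\}^{3/4},$$

where $p$ runs over $2^j/N$ for $0\le j<L$. Summing the geometric series on the two sides of $p=1/b$ gives

$$\varphi(b)\le\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Big)\sqrt b\le10\sqrt b .$$

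This bound does not depend on $L$. Since every $p\le\delta^2/8$, we also have $\varphi(2)\le2^{3/4}\sum_pp^{1/4}\le10\sqrt\delta$. The function $\varphi$ is nondecreasing and subadditive, so

$$\varphi(b)\le10\min\{\sqrt{2J},\ \sqrt\delta+\sqrt Y\}.$$

Apply (★) with $h=\sqrt2\,\varphi(b)$.

(iii) The reference budget $u_{z,s}$ of the pair $(s,s+1)$ is the fraction of $a$ with $z_a=s$. Hence $\sum_su_{z,s}\le1$ and $\mu_{z,s+1}-\mu_{z,s}=(1-\delta)u_{z,s}$, which gives the margin. For binary $\xi$,

$$(J_z-1)_+\le J_z-(\xi_{z,N-1}-\xi_{z,0}).$$

Under the reference data, the right side has expectation at most $\delta\sum_su_{z,s}\le\delta$. Perturbing $N-1$ budgets and two means adds at most $(N+1)\gamma$. ∎

### 5.2 Tightness of the Relaxation for $\Xi=\{0,1\}^n$

We use the Johnson–Lindenstrauss lemma in the form of [1]. Let $\Phi$ have $D$ rows and independent uniform entries $\pm D^{-1/2}$. If $D\ge C\varepsilon^{-2}\log\nu$, then with probability at least $1-1/\nu$ it preserves all squared distances among $\nu$ given points within factors $1\pm\varepsilon$.

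**Theorem 5.1.** *For all large $n$ and all $\delta\in[n^{-1/400},1]$, there is a single square loss, with data of margin $\delta$, for which $U_\triangle>0$ and*

$$U_\triangle\ge c\,\frac{\log^2n}{\delta}\,V .$$

*For $\delta=1$ all means are $1/2$. The bound persists if (R) is strengthened by all inequalities valid for the first two moments of at most $n^{1/80}$ Bernoulli variables.*

*Proof.* Let $N$ be the largest power of two with $N^{78}\le n$, so that $N\ge n^{1/80}$. Put

$$L=\lfloor\tfrac12\log_2N\rfloor,\qquad\gamma=N^{-2},\qquad\varepsilon=N^{-4},\qquad D=N^9,\qquad R=N^{19}.$$

Then $N\ge2^{L+2}/\delta^2$, and the gadget has at most $16N^{77}\le n$ variables. Any remaining variables are given mean $1/2$ and appear in no constrained pair and not in $f$. We ignore them.

For a gadget variable $i$, define the unit vector $y_i=R^{-1/2}(2\xi_i^a-1)_{a\in[R]}$. Put $y_\top=R^{-1/2}\mathbf 1$. Let $\Gamma^0$ be the Gram matrix of the $y_x$, and let $\hat\Gamma$ be that of the $\Phi y_x$, with $\Phi$ a random $D\times R$ matrix as above.

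Applied to the points $\pm y_x$, the lemma gives $|\hat\Gamma_{xy}-\Gamma^0_{xy}|\le\varepsilon$ for all $x,y$, with probability greater than $1/2$. Also $\mathbb E\|\Phi\Phi^T-(R/D)I\|_F^2\le R$. So with probability at least $1/2$, the operator norm satisfies $\|\Phi\|^2\le R/D+\sqrt{2R}\le2R/D$. Fix $\Phi$ with both properties and set

$$f(\xi)=\|\Phi w(\xi)\|^2 .$$

*The relaxed solution.* Let $\Gamma$ be $(1-\gamma)\hat\Gamma$ with its diagonal raised to $1$. Then $\Gamma\succeq(1-\gamma)\hat\Gamma\succeq0$. Also

$$\Gamma=(1-\gamma)\Gamma^0+\gamma(I+\Psi),$$

where $\Psi$ has zero diagonal and $|\Psi_{xy}|\le N^{-2}$. On any $N+1$ indices, $1+\sum_{x<y}\Psi_{xy}\chi_x\chi_y$ is a density relative to the uniform law on sign vectors $\chi$, and its second moment is $I+\Psi$. The matrix $\Gamma^0$ is also the second moment of a sign vector. Thus, on $\top$ and any $N$ variables, $\Gamma$ is the second moment of a sign vector. Multiplying that vector by $\chi_\top$, we may assume $\chi_\top=1$.

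Multiply the off-diagonal entries in row and column $\top$ of $\Gamma$ by $1-\delta$. This corresponds to complementing all variables with probability $\delta/2$, so it preserves positive semidefiniteness and the local property just proved. Let $g_x$ be Gram vectors of the resulting matrix. Put $v_\top=g_\top$ and $v_i=(g_\top+g_i)/2$, and let $M$ be the Gram matrix of the $v_x$. On any $N$ variables, $M$ is the moment matrix of a Bernoulli vector. So it satisfies the triangle inequalities and all the added inequalities.

Take the means, and the budgets of consecutive pairs, from $M$:

$$\mu_i=\frac{1+(1-\delta)\Gamma_{\top i}}2,\qquad u_{ij}=\frac{1-\Gamma_{ij}}2 .$$

Then $M$ is feasible for (R). The local property gives $|\Gamma_{\top i}-\Gamma_{\top j}|\le1-\Gamma_{ij}$, so the data have margin $\delta$ and $\mathcal P\ne\emptyset$. The data are within $\gamma$ of the reference data.

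*The two values.* Let $W$ be the matrix of $w$, and let $\mathbf Y$ have rows $y_i^T$. By Proposition 5.1(i), $W\mathbf 1=0$ and $W\mathbf Y=2\Lambda R^{-1/2}I$. Each of the $D$ diagonal entries of $\Phi\Phi^T$ equals $R/D$. The objective value of $M$ is therefore at least

$$\frac{1-\gamma}4\|\Phi W\mathbf Y\Phi^T\|_F^2=(1-\gamma)\frac{\Lambda^2}R\|\Phi\Phi^T\|_F^2\ge\frac{L^2R}{8D}.$$

On the other hand, the columns of $\Phi$ are unit vectors. Proposition 5.1(ii) gives

$$f(\xi)\le(4R/D+2N)h^2\le2400\,(R/D)\,(\delta+Y(\xi)).$$

By Proposition 5.1(iii), $\mathbb E\,Y\le2\delta$ on $\mathcal P$. Hence $V\le7200\,\delta R/D$. Since $L\ge c\log n$, the proof is complete. ∎

### 5.3 Hardness for $\Xi=\{0,1\}^n$

We reduce from the following problem [19]. For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs (*yes* instances) from graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic (*no* instances). Let $E$ be the edge set and $m=|E|\ge2$. We assume that there are no isolated vertices.

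**Proposition 5.2.** *There is $\kappa<1$ with the following property. Given $t\ge1$, put $R=6^t$. In time $m^{O(t)}$ one can construct a rational matrix $0\preceq H\preceq I$, acting on vectors $w=(w_e)_{e\in E^t}$ with $w_e\in\mathbb R^R$, such that:*

*(i) In a yes instance, there is a random map $a:E^t\to[R]$, with each $a(e)$ uniform, for which $w=(\mathbf e_{a(e)})_e$ always satisfies $Hw=w$.*

*(ii) In a no instance, $w^THw\le\kappa^t\sum_e\|w_e\|_1^2$ for all $w$.*

*Proof.* First let $t=1$. Index the coordinates of $w_e$ by the six proper colorings of the endpoints of $e$. For $x\in e$, let $\pi_xw_e\in\mathbb R^3$ add up the coordinates according to the color of $x$. Define four quadratic forms, which we identify with their matrices:

$$\begin{aligned}D_1(w)&=\tfrac12\sum_x\sum_{e\ni x}\|\pi_xw_e\|^2,&G_1(w)&=\tfrac12\sum_x\frac1{\deg x}\Big\|\sum_{e\ni x}\pi_xw_e\Big\|^2,\\ D_2(w)&=\sum_e(\mathbf 1^Tw_e)^2,&G_2(w)&=\frac1m\Big(\sum_e\mathbf 1^Tw_e\Big)^2 .\end{aligned}$$

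All four are completely positive. They satisfy $G_1\preceq D_1\preceq2I$ and $G_2\preceq D_2\preceq6I$. Put

$$H_1=I-\tfrac18(D_1-G_1+D_2-G_2),\qquad H=H_1^{\otimes t}.$$

Then $0\preceq H\preceq I$.

(i) The vector encoding a proper coloring lies in the kernels of $D_1-G_1$ and $D_2-G_2$. Permute the three colors at random, as in [12], independently in each of the $t$ factors. Take the tensor product of the resulting vectors.

(ii) The matrix $I-(D_1+D_2)/8$ is block diagonal, with entries at most $3/4$ in absolute value. So, entrywise,

$$|H_1|\le\bar H:=\tfrac34D_2+\tfrac18(G_1+G_2),$$

and $\bar H$ is completely positive. Put $\eta_0=\varepsilon_0/8$ and $\kappa=1-\eta_0^2/8$. We claim that $\kappa D_2-\bar H$ is copositive.

Let $p=(p_e)$ consist of probability vectors, and put $\bar p_x=\operatorname{avg}_{e\ni x}\pi_xp_e$. Give $x$ a color $\chi(x)$ that maximizes $\bar p_x$. Then $\|\bar p_x\|^2\le\bar p_x(\chi(x))$, so

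$$G_1(p)\le\sum_e\tfrac12\sum_{x\in e}(\pi_xp_e)(\chi(x))\le(1-\varepsilon_0/2)\,m .$$

The last step holds because an edge that is monochromatic under $\chi$ contributes at most $1/2$.

Now take $y\ge0$ with $D_2(y)=1$. Write $y_e=s_ep_e$, where the $p_e$ are probability vectors and $\|s\|=1$. Let $\bar s=\operatorname{avg}_es_e$ and $\eta=\|s-\bar s\mathbf 1\|$. Then $G_2(y)=m\bar s^2=1-\eta^2$. For every $w$ we have $G_1(w)\le D_1(w)\le\sum_e\|w_e\|_1^2$. Hence $G_1(y)\le1$, and the triangle inequality for the seminorm $\sqrt{G_1}$ gives

$$\sqrt{G_1(y)}\le\bar s\sqrt{G_1(p)}+\eta\le1-2\eta_0+\eta .$$

If $\eta\le\eta_0$, then $G_1(y)\le1-\eta_0^2$. Otherwise $G_2(y)\le1-\eta_0^2$. In both cases $y^T\bar Hy\le\kappa$, which proves the claim.

The tensor product of a copositive matrix with completely positive matrices is copositive, because contracting a nonnegative tensor with nonnegative vectors leaves it nonnegative. Thus every term of

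$$(\kappa D_2)^{\otimes t}-\bar H^{\otimes t}=\sum_{j=1}^t\bar H^{\otimes(j-1)}\otimes(\kappa D_2-\bar H)\otimes(\kappa D_2)^{\otimes(t-j)}$$

is copositive. Consequently $w^THw\le|w|^T\bar H^{\otimes t}|w|\le\kappa^t\sum_e\|w_e\|_1^2$. ∎

Below, QP denotes deterministic quasi-polynomial time.

**Theorem 5.2.** *Let $\Xi=\{0,1\}^n$ and $\varepsilon\in(0,1)$. The following hold for a single square loss.*

*(i) Suppose that all means are $1/2$. Approximating $V$ within any constant factor is NP-hard. No polynomial time algorithm has ratio $(\log n)^{2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. None has ratio $o\big((\log n/\log\log n)^2\big)$ under the exponential time hypothesis.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial time algorithm has ratio $\delta^{-(1-\varepsilon)}(\log n)^{O(1)}$ for all margins $\delta$, and none has ratio $2^{(\log n)^{1-\varepsilon}}$ on arbitrary feasible data.*

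*Proof.* Given $L$ and a rational $\delta$, let $N$ be the smallest power of two with $N\ge2^{L+2}/\delta^2$. Let $t$ be the smallest integer with $\kappa^t\le1/N$. For each $e\in E^t$, take a copy $\xi_e$ of the gadget with $R=6^t$ and the reference data. Pairs in different copies are unconstrained. Put

$$f(\xi)=m^{-t}\,w^THw,\qquad w_e=w(\xi_e).$$

This is a square loss, and the data have margin $\delta$. The number of variables and the construction time are $m^{O(L+\log(1/\delta))}$.

In a yes instance, set $\xi_e=\xi^{a(e)}$ with $a$ from Proposition 5.2(i), and complement all copies together with probability $\delta/2$. Each copy has the reference distribution, so this law is feasible. By Proposition 5.1(i), $V\ge\Lambda^2\ge L^2/4$.

In a no instance, split each $w_e$ by Proposition 5.1(ii). Use $H\preceq I$ on the first parts and Proposition 5.2(ii) on the second parts. For every binary $\xi$,

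$$f(\xi)\le2(1+\kappa^tN)\operatorname*{avg}_eh_e^2\le1600\operatorname*{avg}_e\,\min\{J(\xi_e),\ \delta+Y(\xi_e)\}.\tag{4}$$

Proposition 5.1(iii) gives $V\le3200\,\delta$. The two cases therefore differ by a factor of at least $cL^2/\delta$.

For (i), take $\delta=1$. A large constant $L$ gives NP-hardness. Next take $L=\lceil(\log m)^B\rceil$ for a large constant $B$. The reduction is quasi-polynomial and $\log n=O(L^{1+1/B})$, so $(\log n)^{2-\varepsilon}=o(L^2)$. Finally, if the graph comes from a 3-SAT formula of size $m_0$, take $L=\lceil\sqrt{m_0}\rceil$. Then $\log n=O(L\log L)$, so the reduction takes time $2^{o(m_0)}$ and $\log n/\log\log n=O(L)$.

For (ii), take $L=1$ and $\delta=2^{-\lceil(\log m)^B\rceil}$. Then $\log n=O\big((\log(1/\delta))^{1+1/B}\big)$. For large $B$, both stated ratios are $o(1/\delta)$. ∎

The same arguments apply to a problem without moment constraints. Given a graph on $n$ vertices with nonnegative capacities and a matrix $A\succeq0$ with $A\mathbf 1=0$, consider the minimum of $\operatorname{cut}(S)/(\mathbf 1_S^TA\mathbf 1_S)$ over sets with positive denominator. When $A$ is a graph Laplacian, this is sparsest cut.

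**Corollary 5.1.** *This minimum can be approximated in polynomial time within $O(\log^2n)$, but not within $(\log n)^{2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*Proof.* Minimize the capacity-weighted sum of $d(x,y)=\|v_x-v_y\|^2$, subject to the triangle inequalities and $\sum A_{xy}\langle v_x,v_y\rangle=1$. Translate and scale the vectors and apply Proposition 4.1. The expected numerator and the expected denominator each lose a factor $O(\log n)$.

For hardness, put equal capacities on the path edges of the reduction above, so that the cut function is $\operatorname{avg}_eJ(\xi_e)$. Let $A$ be the matrix of $f$. The minimum is at most $4/L^2$ in a yes instance. By (4), it is at least $1/1600$ in a no instance. ∎

### 5.4 Hardness for $\Xi=\mathbb R^n_+$

**Theorem 5.3.** *Let $\Xi=\mathbb R^n_+$. It is NP-hard to approximate $V$ within any constant factor smaller than $2$, even for a single square loss.*

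*Proof.* Fix a small rational $\varepsilon>0$. Let $z\in\{0,1\}^R$ have independent coordinates of mean $\varepsilon$, and put $\phi_a(z)=(z_a-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. There is a constant $B=B(\varepsilon)$, independent of $R$, such that

$$\mathbb E_z\Big(\sum_a\beta_a\phi_a(z)\Big)_+^2\le\tfrac12+\varepsilon\qquad\text{whenever }\|\beta\|\le1,\ \|\beta\|_\infty\le1/B.\tag{5}$$

Otherwise there would be a violating sequence with $\|\beta\|_\infty\to0$. By Lindeberg's theorem, a subsequence of the sums converges in law to a centered normal variable of variance at most $1$. Their fourth moments are bounded, so the left side of (5) has a limit of at most $1/2$, a contradiction.

Choose a constant $t$ with $B\kappa^{t/2}\le\varepsilon$, and let $R=6^t$. Introduce a variable $\xi_{e,z}$ for each $e\in E^t$ and $z\in\{0,1\}^R$. Its mean and its second moment are both $\operatorname{avg}_az_a$. Independent Bernoulli variables show that $\mathcal P\ne\emptyset$. Put

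$$f(\xi)=m^{-t}\,w^THw,\qquad(w_e)_a=\mathbb E_z[\xi_{e,z}\,\phi_a(z)].$$

This instance has rational coefficients and polynomial size.

In a yes instance, $\xi_{e,z}=z_{a(e)}$ is feasible and gives $w_e=\sqrt{\varepsilon(1-\varepsilon)}\,\mathbf e_{a(e)}$. Hence $V\ge\varepsilon(1-\varepsilon)$.

In a no instance, take any $\xi\ge0$ and put $h_e^2=(\frac12+\varepsilon)\,\mathbb E_z[\xi_{e,z}^2]$. Nonnegativity, Cauchy–Schwarz and (5) show that $w_e$ satisfies the hypothesis of (★) with $h=h_e$. By Proposition 5.2(ii) and $H\preceq I$,

$$f(\xi)\le(1+B\kappa^{t/2})^2\operatorname*{avg}_eh_e^2 .$$

Under any feasible law, $h_e^2$ has expectation $(\frac12+\varepsilon)\varepsilon$. Hence $V\le(1+\varepsilon)^2(\frac12+\varepsilon)\varepsilon$. The ratio of the two bounds tends to $2$ as $\varepsilon\to0$. ∎

## 6 Conclusions

For maxima of square losses, the three supports of [21] have different approximability. On $\mathbb R^n$ the semidefinite bound is exact [21]. On $\mathbb R^n_+$ the best constant factor is $2$, and the DNN relaxation attains it. On $\{0,1\}^n$ the DNN relaxation can lose a factor of order $n$. Triangle inequalities reduce the loss to order $\delta^{-1}\log^2n$, and neither exponent can be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$. It remains open whether hardness of order $\log^2n$ follows from $\mathrm P\ne\mathrm{NP}$ alone.
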